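\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\src}{\mathtt{src}}
\newcommand{\snk}{\mathtt{snk}}

\title{Unit resolution, resolution width\\ and gadgets of small discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Reification lets unit resolution simulate the failed literal rule, and more generally resolution of bounded width. We show that width governs the cost of every encoding once the variables of a formula are hidden behind a gadget of small discrepancy.
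Let $F$ be an unsatisfiable \textsc{cnf} formula with $n\ge20$ variables, clauses of at most $w$ literals, and no refutation of width $w\ge4$. Let $g$ be \emph{any} two-party Boolean function of discrepancy at most $1/m$ under a product distribution, where $m\ge n^{3200}$. Then detecting the conflicts of $F$ composed with $g$ requires size $m^{\Omega(w)}$, whether by unit resolution or by a monotone circuit with Boolean or real gates.
Such dag-like lifting theorems were known for the index gadget. The present one covers inner product and random gadgets, and a variant covers point--line incidence.
It gives formulae of polynomial size in $M$ variables whose cutting planes refutations have $2^{\Omega(M)}$ lines. It also shows that a rule which searches for members of a fixed class of unsatisfiable 3-\textsc{cnf} formulae can be reified with polynomial overhead if and only if that class has bounded width, even if only formulae on which the rule detects every inconsistency are considered.
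\end{abstract}

\section{Introduction}

\subsection{Unit resolution}

Unit resolution, or unit propagation, assigns the last literal of a clause whose other literals are false. It stops at a fixed point or at a \emph{conflict}, that is, a falsified clause. We identify a partial assignment $\alpha$ with a set of unit clauses, and write $|\psi|$ for the number of literal occurrences in $\psi$.

Bailleux \cite{B} associates with a formula its \emph{reified counterpart}, which has one variable for each literal and each propagation step, and which reports a conflict by setting an output variable. He deduces that unit propagation can simulate the failed literal rule. The reified counterpart of $\psi$ can also be read as a monotone circuit with $O(|\psi|^3)$ gates. Its inputs are the literals of $\alpha$, and it accepts when propagation on $\psi\wedge\alpha$ reaches a conflict. The correspondence between propagation and monotone circuits is due to Bessiere, Katsirelos, Narodytska and Walsh \cite{BKNW}.

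The \emph{width} of a resolution refutation is the size of its largest clause. Refutations of width $w$ can be reified too, with one variable for each clause of at most $w$ literals. The question studied here is when a cleverer encoding can avoid paying for the width in the exponent.

\subsection{Gadgets}

Let $F$ be an unsatisfiable \textsc{cnf} formula on $z_1,\dots,z_n$. A \emph{gadget} is a function $g:A\times A'\to\{0,1\}$ on finite sets. Alice holds $x\in A^n$, Bob holds $y\in A'^n$, and $z_i$ stands for $g(x_i,y_i)$. For each clause $C$ of $F$ and each assignment $\xi$ of elements of $A$ to the variables of $C$, introduce a Boolean \emph{guard} $h_{C,\xi}$. When true, it requires the values $g(\xi_i,y_i)$ to satisfy $C$. The \emph{composed constraint} states that some $y$ meets the requirements of all true guards.

For example, take $F=(z_1\vee z_2)\wedge(\overline{z_1})\wedge(\overline{z_2})$. The guard of the first clause with $\xi=(x_1,x_2)$ asks for $g(x_1,y_1)=1$ or $g(x_2,y_2)=1$. The guards of the other two clauses, with $\xi=x_1$ and $\xi=x_2$, forbid both. So these three guards are inconsistent. In general, write $x_C$ for the restriction of $x$ to the variables of $C$, and put
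\begin{equation}\label{UV}
U(x)=\{h_{C,x_C}: C\in F\},\qquad V(y)=\{h_{C,\xi}: y \text{ meets the requirement of } h_{C,\xi}\}.
\end{equation}
Every $U(x)$ is inconsistent and every $V(y)$ is consistent. A monotone circuit is a \emph{separator} if it accepts all the sets $U(x)$ and rejects all the sets $V(y)$. A \textsc{cnf} formula, with arbitrary auxiliary variables, is a separator if propagation reaches a conflict under every $U(x)$ and under no $V(y)$. Any encoding of the composed constraint in which propagation detects inconsistency is a separator.

The gadget has \emph{discrepancy} at most $\delta$ under a product distribution on $A\times A'$ if $|\E[(-1)^{g}\,\mathbf 1_R]|\le\delta$ for every combinatorial rectangle $R$.

\subsection{Contribution}

A monotone \emph{real} circuit may use arbitrary nondecreasing functions of two real arguments as gates. Inputs are counted as gates.

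\begin{theorem}\label{main}
Let $F$ be an unsatisfiable \textsc{cnf} formula with $n\ge20$ variables and clauses of at most $w$ literals, $w\ge4$, which has no resolution refutation of width at most $w$. Let $m\ge n^{3200}$ be an integer, and let $g$ have discrepancy at most $1/m$ under some product distribution. Then every monotone real circuit which is a separator has at least $\frac12 m^{\lfloor w/4\rfloor/800}$ gates. Hence every \textsc{cnf} separator has size $\Omega(m^{\lfloor w/4\rfloor/2400})$.
\end{theorem}

No structure is required of $g$, and the bound does not depend on the length of its inputs. When $|A|$ and $|A'|$ are polynomial in $m$, as for inner product, the bound is optimal up to the constant in the exponent. Indeed, a refutation of width $w$ gives a separator of size $m^{O(w)}$. Take a gate for each clause and each pair of values of $x$ and $y$ on its variables that falsifies it. A resolution step on $z_i$ becomes a disjunction over $x_i$ of conjunctions over $y_i$.

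\begin{corollary}\label{cp}
There are unsatisfiable \textsc{cnf} formulae with $M$ variables, $M^{O(1)}$ clauses and $O(\log M)$ literals per clause whose cutting planes refutations all have $2^{\Omega(M)}$ lines.
\end{corollary}

In Section~\ref{rules}, a variant of Theorem~\ref{main} for the point--line gadget determines which rules of a broad family can be reified (Theorem~\ref{total} and Corollary~\ref{dich}).

The closest earlier result is the theorem of Garg, G\"o\"os, Kamath and Sokolov \cite{GGKS}, which gives the bound $n^{\Omega(w)}$ for the index gadget. Its parameters were improved in \cite{LMMPZ,RV}. Those proofs use the fact that Bob's table is far longer than Alice's pointer. Gadgets of small discrepancy were treated for \emph{tree-like} protocols by Chattopadhyay, Filmus, Koroth, Meir and Pitassi \cite{CFKMP} and by Manor and Meir \cite{MM}; tree-like protocols give bounds on depth and not on size. We know of no earlier theorem that lifts the width of an arbitrary formula to circuit size with the inner product gadget. For cutting planes, the earlier bounds that we know, such as \cite{FPPR,RV}, lose at least a logarithmic factor in the exponent relative to Corollary~\ref{cp}.

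Three ingredients of the proof are borrowed. Density-restoring partitions come from \cite{GPW}. Safe inputs adapt the analysis of dangerous values in \cite{CFKMP}. The walk down the dag, after exceptional inputs have been discarded, follows \cite{GGKS}. The new ingredient is Lemma~\ref{dialogue}, in which the two players refine their sets in turn and tell each other only \emph{which} coordinates they have fixed, never the values. This keeps the union bound over their exchanges independent of the size of the gadget.

\section{Lifting resolution width}

\subsection{The general statement}

Let $\Omega$ be a set of size $m$. A gadget $g:\Omega\times\Omega\to\{0,1\}$ is \emph{mixing} if there are nonnegative $m\times m$ matrices $K^0,K^1$ such that, for $b=0,1$:
\begin{itemize}
\item $K^b(u,v)>0$ implies $g(u,v)=b$;
\item every row and every column of $K^b$ has sum at most $2m$;
\item the matrix $E^b$ with entries $K^b(u,v)-1$ has spectral norm at most $2m^{3/4}$.
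\end{itemize}
For instance, $g$ is mixing if its sign matrix $(-1)^g$ has norm at most $2m^{3/4}$: take $K^b=1+(-1)^{b+g}$. This covers inner product modulo 2, whose sign matrix has norm $\sqrt m$.

Section~\ref{rules} needs inputs whose coordinates are slightly dependent. Each coordinate $e\in[N]$ may have up to two \emph{parents}, which have no parents themselves. A set $\cX\subseteq\Omega^N$ is \emph{admissible} if it is obtained as follows. The coordinates without parents range freely. Each other coordinate ranges over a set of exactly $m/2$ values which depends only on the values of its parents. For Theorem~\ref{main} there are no parents and $\cX=\Omega^N$.

Let $\cX,\cY$ be admissible for the same parent relation, and let $F$ be a formula on $z_1,\dots,z_N$. The \emph{outputs} of a pair $(x,y)$ are the values $z_e=g(x_e,y_e)$. A \emph{triangle} is a set $\{(x,y)\in\cX\times\cY:a(x)>b(y)\}$, where $a$ and $b$ are real functions. A \emph{dag} for $F$ is a sequence of triangles $T_1,\dots,T_S$ with $T_S=\cX\times\cY$ in which each $T_i$ is of one of two kinds:
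\begin{itemize}
\item a \emph{leaf}: some clause of $F$ is falsified by the outputs of every pair in $T_i$;
\item an inner node: $T_i\subseteq T_j\cup T_k$ for some $j,k<i$.
\end{itemize}

\begin{theorem}\label{lift}
Let $F$ be an unsatisfiable \textsc{cnf} formula with $N\ge20$ variables and clauses of at most $w$ literals, $w\ge4$, which has no resolution refutation of width at most $w$. Let $g$ be mixing, with $m\ge N^{3200}$, and let $\cX,\cY$ be admissible for the same parent relation. Then every dag for $F$ has at least $\frac12m^{\lfloor w/4\rfloor/800}$ nodes.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main} from Theorem~\ref{lift}]
Associate with each gate of a separator the set of pairs for which its value on $U(x)$ exceeds its value on $V(y)$. This set is a triangle. By monotonicity it is covered by the triangles of the two arguments of the gate. The triangle of the output contains all pairs. The triangle of an input $h_{C,\xi}$ contains only pairs whose outputs falsify $C$, and that of a constant is empty. So the separator gives a dag, on the domains of $g$.

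It remains to restrict this dag to a mixing gadget. Put $G=(-1)^g$, and draw $u,u'$ and $v,v'$ independently from the two factors of the product distribution. For fixed $u',v'$, the function $G(u,v')G(u',v)$ is constant on each of four rectangles. Hence
\[
\E[G(u,v)G(u,v')G(u',v)G(u',v')]\le 4/m .
\]
Sample $m$ rows and $m$ columns independently, allowing repetitions, and let $W$ be the resulting sign matrix. The trace of $(WW^{\top})^2$ is a sum of $m^4$ such products. At most $2m^3$ of them repeat a row index or a column index. So the expected trace is at most $6m^3$, and for some sample $\|W\|\le(6m^3)^{1/4}\le2m^{3/4}$. The sampled gadget is mixing, and the dag induces a dag for it with the same number of nodes.

The bound for \textsc{cnf} separators follows by reification.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cp}]
Take a 3-\textsc{cnf} formula $F$ with $n$ variables which requires width $\Omega(n)$ \cite{BW}. Let $g$ be inner product on $\ell=\lceil3200\log_2n\rceil$ bits. Substitute $g(x_i,y_i)$ for $z_i$ and expand each clause into \textsc{cnf}. The result has $M=2n\ell$ variables and $n^{O(1)}$ clauses of at most $6\ell$ literals. The pairs $(x,y)$ violating a linear inequality form a triangle, and each cutting planes rule is sound and has at most two premises. A refutation therefore gives a dag, which has $2^{\Omega(\ell n)}$ nodes by Theorem~\ref{lift}.
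\end{proof}

The rest of this section proves Theorem~\ref{lift}. Put
\[
t=\lfloor w/4\rfloor,\qquad B=m^{1/100}\ge N^{32},\qquad D=8B^3,\qquad D'=B^{20},\qquad \varepsilon=\frac1{4N}.
\]
The bound to be proved is $S\ge\frac12B^{t/8}$. Every statement about Alice and $\cX$ also holds, with transposed matrices, for Bob and $\cY$.

\subsection{Flat sets}

A set $I\subseteq[N]$ is \emph{closed} if it contains the parents of its elements. Let $m_e=m/2$ if $e$ has parents and $m_e=m$ otherwise. If $I$ is closed, the number of elements of $\cX$ that agree with a given one on $I$ is $f_I=\prod_{e\notin I}m_e$. When $X\subseteq\cX$ is constant on $I$, its \emph{density} is $d_I(X)=|X|/f_I\le1$. The \emph{$J$-classes} of $X$ are the nonempty sets obtained by fixing the values on $J$.

A nonempty set $X$ is \emph{$c$-flat outside $I$} if, for $x$ uniform in $X$,
\[
\Pr[x_L=v]\le(c/m)^{|L|}\qquad\text{for all }L\subseteq[N]\setminus I\text{ and }v\in\Omega^L .
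\]
A subset containing at least half of a $c$-flat set is $2c$-flat. The set $\cX$ is $2$-flat outside $\emptyset$. More generally, for closed $J$, each $J$-class of $\cX$ is $2$-flat outside $J$.

\begin{lemma}\label{extract}
Let $X\ne\emptyset$ be constant on a closed set $I$. There are a closed set $J\supseteq I$ and a $J$-class $X'$ of $X$ such that $X'$ is $D/4$-flat outside $J$ and $d_J(X')\ge B^{|J\setminus I|}d_I(X)$.
\end{lemma}

\begin{proof}
Choose $J\supseteq I$ and $X'$ to maximize $d_J(X')B^{-|J|}$. The density bound follows by comparison with $(I,X)$. Let $L$ be disjoint from $J$, and let $J'$ be the closure of $J\cup L$, so that $|J'\setminus J|\le3|L|$. By maximality, each $J'$-class of $X'$ contains at most a fraction $B^{3|L|}f_{J'}/f_J$ of $X'$. Here $f_{J'}/f_J$ is the probability of the same values on $J'$ in the $J$-class of $\cX$ containing $X'$. Summing over the classes with $x_L=v$ gives $\Pr[x_L=v]\le B^{3|L|}(2/m)^{|L|}$.
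\end{proof}

\subsection{Safe inputs}

For $R\subseteq[N]$ and $b\in\{0,1\}^R$, write $K_R^b(x,y)=\prod_{e\in R}K^{b_e}(x_e,y_e)$, and define $E_R^b$ in the same way. If $K_R^b(x,y)>0$, the outputs of $(x,y)$ on $R$ are $b$.

Let $Y$ be $D$-flat outside $I$, and let $y$ be uniform in $Y$. Call $x$ \emph{safe} for $(Y,I)$ if
\begin{equation}\label{safe}
\bigl|\E_y\bigl[E_R^b(x,y)\,\mathbf 1_{y_L=v}\bigr]\bigr|\le\varepsilon^{|R|}(D'/m)^{|L|}
\end{equation}
for all disjoint $R,L\subseteq[N]\setminus I$ with $R\ne\emptyset$, and all $b$ and $v$. This property depends only on the coordinates of $x$ outside $I$.

Expand $K_R^b$ as the sum of the products $E^b_{R'}$ over $R'\subseteq R$, and note that $(1+\varepsilon)^N-1\le\frac12$. For a safe $x$ and all disjoint $R,L$ outside $I$, this gives
\begin{equation}\label{weights}
\E_y[K_R^b(x,y)]\ge\tfrac12,\qquad
\E_y\bigl[K_R^b(x,y)\,\mathbf 1_{y_L=v}\bigr]\le\tfrac32(D'/m)^{|L|}.
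\end{equation}
In particular, \emph{a safe $x$ attains any prescribed outputs outside $I$ with some $y\in Y$.}

\begin{lemma}\label{most}
Let $Y$ be $D$-flat outside $I$. Let $x$ be a random input such that $\Pr[x_R=u]\le3(D'/m)^{|R|}$ for all $R\subseteq[N]\setminus I$ and all $u$. Then $x$ is safe for $(Y,I)$ with probability at least $\frac12$.
\end{lemma}

\begin{proof}
Fix $R\neq\emptyset$, $b$, $L$ and $v$. Put $h(s)=\Pr[y_R=s,\ y_L=v]$, so that $h(s)\le(D/m)^{|R|+|L|}$. The expectation in (\ref{safe}) is $\beta(x_R)$, where $\beta=E_R^bh$.

Suppose first that $|L|>|R|/4$. The absolute values in a row of $E^0$ or $E^1$ sum to at most $3m$, so $|\beta|\le(3D)^{|R|}(D/m)^{|L|}$. Since $3D/\varepsilon\le B^4$ and $D'/D\ge B^{16}$, inequality (\ref{safe}) holds for every $x$.

Suppose now that $|L|\le|R|/4$. The matrix $E_R^b$ is a tensor product and has norm at most $(2m^{3/4})^{|R|}$. Therefore
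\[
\sum_{u\in\Omega^R}\beta(u)^2\le(4m^{3/2})^{|R|}(D/m)^{|R|+|L|}\Pr[y_L=v].
\]
Apply Markov's inequality and sum over $v$. The fraction of $u\in\Omega^R$ that violate (\ref{safe}) for some $v$ is at most
\[
\bigl(4D\varepsilon^{-2}m^{-1/2}\bigr)^{|R|}\bigl(Dm/D'^2\bigr)^{|L|}\le\bigl(4D\varepsilon^{-2}m^{-1/4}\bigr)^{|R|}.
\]
There are at most $(2N+2)^{|R|}$ choices of $b$ and $L$. So the fraction of $u$ that violate (\ref{safe}) for the given $R$ is at most
\[
\bigl(1024N^2(N+1)B^3m^{-1/4}\bigr)^{|R|}\le B^{-21|R|}.
\]
The probability that $x_R$ is such a value is at most $3D'^{|R|}B^{-21|R|}=3B^{-|R|}$. The sum over all nonempty $R$ is $3((1+1/B)^N-1)\le\frac12$.
\end{proof}

The next lemma lets one player shrink her set arbitrarily. The other player then takes over that role.

\begin{lemma}\label{move}
Let $X,Y$ be nonempty and constant on a closed set $I$. Suppose that $Y$ is $D$-flat outside $I$ and that every element of $X$ is safe for $(Y,I)$. Then there is a closed set $J\supseteq I$ such that, for every $b\in\{0,1\}^{J\setminus I}$, there are $X'\subseteq X$ and $Y'\subseteq Y$ with the following properties:
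\begin{itemize}
\item $X'$ and $Y'$ are constant on $J$, and their outputs on $J\setminus I$ are $b$;
\item $X'$ is $D$-flat outside $J$, and every element of $Y'$ is safe for $(X',J)$;
\item $d_J(X')\,d_J(Y')\ge\frac14(B/4)^{|J\setminus I|}\,d_I(X)\,d_I(Y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $J$ and $X'$ from Lemma~\ref{extract}. Put $R=J\setminus I$ and pick $x\in X'$. Reweight the uniform distribution on $Y$ by $K_R^b(x,y)$. By (\ref{weights}), the normalized distribution satisfies the hypothesis of Lemma~\ref{most} outside $J$. So at least half of its mass is safe for $(X',J)$, which gives
\[
\E_y\bigl[K_R^b(x,y)\,\mathbf 1_{y\text{ is safe for }(X',J)}\bigr]\ge\tfrac14 .
\]
The weight depends only on $y_R$, and its sum over $\Omega^R$ is at most $(2m)^{|R|}$. Hence, for some value $s$ of positive weight, the set $Y'$ of safe $y\in Y$ with $y_R=s$ has size at least $\frac14(2m)^{-|R|}|Y|$. Since $f_I/f_J\ge(m/2)^{|R|}$, we obtain $d_J(Y')\ge\frac14\,4^{-|R|}d_I(Y)$.
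\end{proof}

\subsection{The dialogue}

Lemma~\ref{move} only enlarges the set of fixed coordinates. To follow a long path in a dag, we must also be able to release coordinates. Put $\Lambda=(N+2)^{2t+1}$. This bounds the number of strictly increasing chains of subsets of $[N]$ of size at most $t$, since a chain can be written by listing its new elements with separators and padding with blanks.

\begin{lemma}\label{dialogue}
Let $T$ be a triangle, $X_0\subseteq\cX$ and $Y_0\subseteq\cY$. One can declare at most $B^{-t/8}|\cX|$ elements of $X_0$ and at most $B^{-t/8}|\cY|$ elements of $Y_0$ \emph{exceptional}, and define a deterministic protocol on the pairs of remaining elements, such that:
\begin{enumerate}
\item The players speak alternately, Alice first. There are at most $t+2$ messages and at most $\Lambda$ transcripts. Each transcript determines a closed set $I^*$ with $|I^*|\le t$.
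\item If $(x,y)\in T$ has a transcript with set $I^*$, then $T\cap(X_0\times Y_0)$ contains a rectangle $X^*\times Y^*$ whose sides agree on $I^*$ with $x$ and $y$ respectively, are $D/2$-flat outside $I^*$, and have density at least $B^{-t/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $T=\{a(x)>b(y)\}$.

\emph{Splitting.} Let $P\subseteq\cX$ be constant on a closed set $I$, and let $H\supseteq I$ be closed. To \emph{split $P$ along $H$}, treat each $H$-class of $P$ by repeating the following step until the class is exhausted. Let $Q$ be what remains of the class. Apply Lemma~\ref{extract} to $Q$ and $H$, obtaining $J\supseteq H$ and $Q'\subseteq Q$. Sort $Q'$ by increasing value of $a$. Its first $\lceil|Q'|/2\rceil$ elements form a \emph{part} $P'$ with \emph{index set} $J$, and are removed from $Q$. Its last $\lceil|Q'|/2\rceil$ elements form the \emph{witness} of $P'$.

The witness agrees with $P'$ on $J$, has the same density, and is $D/2$-flat outside $J$. The value of $a$ on the witness is never smaller than on $P'$. Bob splits in the same way, sorting by decreasing value of $b$. All choices are fixed once and for all.

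Define $\omega(P)=|P|/\sqrt{d_I(P)}=\sqrt{f_I|P|}$, where a part is measured with respect to its own index set. We claim that
\begin{equation}\label{potential}
\sum_{\text{parts }P'}\omega(P')\,B^{|J\setminus H|/2}\le3\,\omega(P).
\end{equation}
Indeed, $d_J(P')\ge\frac12B^{|J\setminus H|}|Q|/f_H$, so the term of $P'$ is at most $\sqrt{2f_H}\,|P'|/\sqrt{|Q|}$. In a class of size $c$, the quantities $|P'|/\sqrt{|Q|}$ sum to at most $\sum_{j\le c}j^{-1/2}\le2\sqrt c$. There are at most $f_I/f_H$ classes. By the Cauchy--Schwarz inequality, the total is at most $2\sqrt{2f_I|P|}\le3\,\omega(P)$.

\emph{Exceptional inputs.} Let $H_1\subsetneq\dots\subsetneq H_s$ be closed sets of size at most $t$, so that $s\le t+1$. The \emph{run} of $x\in X_0$ along this chain starts from $P_0=X_0$, with empty index set. At step $j$ it splits $P_{j-1}$ along $H_j$ and keeps the part $P_j$ containing $x$, with index set $J_j$. The run is defined only if each $H_j$ contains the previous index set. Its \emph{gain} is $\gamma=\sum_j|J_j\setminus H_j|$. Iterating (\ref{potential}) over the runs that are defined gives
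\[
\sum_{P_s}\omega(P_s)B^{\gamma/2}\le3^s\omega(X_0)\le3^{t+1}|\cX| .
\]
Declare $x$ exceptional if, along some chain, its run is defined and has either $\gamma\ge t/2$ or a final part of density below $B^{-t/2}$. In both cases $|P_s|\le B^{-t/4}\omega(P_s)B^{\gamma/2}$. So the number of exceptional elements is at most
\[
\Lambda\,3^{t+1}B^{-t/4}|\cX|\le N^{4t}B^{-t/4}|\cX|\le B^{-t/8}|\cX| ,
\]
where we used $N\ge20$ and $B\ge N^{32}$. Exceptional elements of $Y_0$ are defined and counted in the same way.

\emph{The protocol.} Put $I_0=\emptyset$. In round $r$, the speaker splits his or her current set along $I_{r-1}$, keeps the part containing his or her input, and announces its index set $I_r$. The initial sets are $X_0$ and $Y_0$. The protocol stops at the first $r\ge2$ with $I_r=I_{r-1}$, and this set is $I^*$.

The sets along which one player splits form a strictly increasing chain. Suppose that neither input is exceptional and that $|I_{r-1}|\le t$. Then after round $r$ the gain of each player is below $t/2$. Since $|I_r|$ is the sum of the two gains, $|I_r|<t$. By induction this holds in every round. The transcript is determined by the chain $I_1\subsetneq\dots\subsetneq I_{r-1}$, which proves the first assertion.

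The last parts of both players have index set $I^*$ and density at least $B^{-t/2}$. Let $X^*$ and $Y^*$ be their witnesses. If $(x,y)\in T$, then $a(x')\ge a(x)>b(y)\ge b(y')$ for all $x'\in X^*$ and $y'\in Y^*$. This proves the second assertion.
\end{proof}

\subsection{Walking down the dag}

We use the characterization of width by Atserias and Dalmau \cite{AD}. If the clauses of $F$ have at most $w$ literals and $F$ has no refutation of width at most $w$, then there is a nonempty family $\cH$ of partial assignments with three properties:
\begin{itemize}
\item no member of $\cH$ falsifies a clause of $F$;
\item $\cH$ is closed under taking subassignments;
\item every member that assigns at most $w$ variables can be extended, within $\cH$, to any further variable.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{lift}]
Suppose that $T_1,\dots,T_S$ is a dag with $S\le\frac12B^{t/8}$. Put $X^1=\cX$ and $Y^1=\cY$. Apply Lemma~\ref{dialogue} to $T_i,X^i,Y^i$, and obtain $X^{i+1},Y^{i+1}$ by deleting the exceptional elements.

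Call $i$ \emph{alive} if, for some closed set $I$ with $|I|\le t$, the set $T_i\cap(X^i\times Y^i)$ contains a rectangle $X\times Y$ such that:
\begin{itemize}
\item $X$ and $Y$ are constant on $I$, and their outputs on $I$ form a member of $\cH$;
\item $X$ and $Y$ are $D/2$-flat outside $I$ and have density at least $B^{-t/2}$.
\end{itemize}
The sets $X^S$ and $Y^S$ contain at least half of $\cX$ and $\cY$. So $S$ is alive, with $I=\emptyset$. We show that no leaf is alive and that every alive inner node has an alive child, which is a contradiction.

\emph{Leaves.} Let $i$ be an alive leaf, with clause $C$. Restrict the outputs on $I$ to the variables of $C$, and extend the result within $\cH$ to all these variables. The assignment obtained satisfies $C$. By Lemma~\ref{most}, some $x\in X$ is safe for $(Y,I)$. By (\ref{weights}), some $y\in Y$ gives exactly these outputs with $x$. This contradicts $(x,y)\in T_i$.

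\emph{Inner nodes.} Let $X\times Y\subseteq T_j\cup T_k$, where $T_j=\{a(x)>b(y)\}$. Let $\mu$ be a median of $b$ on $Y$. If at least half of $X$ has $a(x)>\mu$, then $\{a>\mu\}\times\{b\le\mu\}$ lies in $T_j$. Otherwise $\{a\le\mu\}\times\{b\ge\mu\}$ avoids $T_j$ and so lies in $T_k$. Thus a subrectangle that keeps at least half of each side lies in one child, which we now call $T_j$. Its sides are $D$-flat outside $I$.

Delete the elements of Alice's side that are not safe for Bob's side. By Lemma~\ref{most}, at least half of them remain. The product of the two densities is now at least $B^{-t}/8$. Since $j<i$, all remaining inputs belong to $X^{j+1}$ and $Y^{j+1}$. So the protocol of Lemma~\ref{dialogue} for the node $j$ is defined on them.

We follow this protocol while maintaining a rectangle and a closed set $J$, initially $I$, with the following invariant. Both sides are constant on $J$, with outputs in $\cH$. All pairs of the rectangle have the same partial transcript. The listener's side is $D$-flat outside $J$, and every element of the speaker's side is safe for it.

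Suppose that the current partial transcript has $\lambda$ completions. Some next message, with $\lambda'$ completions, is sent by at least a fraction $\lambda'/\lambda$ of the speaker's side. Keep only these inputs and apply Lemma~\ref{move}. This enlarges $J$ and exchanges the two roles.

The fractions $\lambda'/\lambda$ used so far have product at least $1/\Lambda$, and there are at most $t+2$ rounds. Densities are at most 1. So, whatever outputs are prescribed in Lemma~\ref{move}, the enlarged set $J$ satisfies
\[
(B/4)^{|J\setminus I|}\le 8B^t\Lambda\,4^{t+2}\le B^{t}N^{8t}\le B^{5t/4}.
\]
As $B/4\ge B^{5/8}$, this gives $|J|\le3t\le w$. We may therefore prescribe outputs that extend the current member of $\cH$, and the invariant is preserved.

When the protocol stops, all pairs of the rectangle share one set $I^*$, and $|J\cup I^*|\le4t\le w$. Extend the current member of $\cH$ to $J\cup I^*$. One side is safe for the other, so by (\ref{weights}) some pair $(x,y)$ of the rectangle has these outputs. This pair lies in $T_j$, and its outputs on $I^*$ form a member of $\cH$. The rectangle $X^*\times Y^*$ of Lemma~\ref{dialogue} now shows that $j$ is alive.
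\end{proof}

\section{The rules that can be reified}\label{rules}

Say that propagation \emph{confirms} a clause $C$ under $\sigma\wedge\alpha$ if it reaches a conflict when all literals of $C$ are also assumed false. Let $\cR$ be a class of unsatisfiable 3-\textsc{cnf} formulae. The \emph{$\cR$-rule} reports an inconsistency in two cases: when propagation reaches a conflict, and when it confirms all the clauses of a copy of a member of $\cR$, written on distinct variables of $\sigma$. For example, the class containing only $(z)\wedge(\overline z)$ gives the failed literal rule applied to both literals of a variable.

The rule is \emph{complete} on $\sigma$ if it reports every partial assignment inconsistent with $\sigma$. A formula $\psi$ \emph{reifies} the rule on $\sigma$ if propagation on $\psi\wedge\alpha$ reaches a conflict whenever the rule reports $\alpha$, and only when $\sigma\wedge\alpha$ is unsatisfiable.

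The composed constraint of Section~1 gives formulae on which a rule of unbounded width is hard to reify; this already follows from \cite{GGKS}. But the rule need not be complete on them, since other sets of guards may be inconsistent for unrelated reasons. The next theorem removes all those other reasons.

\begin{theorem}\label{total}
Let $F$ be an unsatisfiable 3-\textsc{cnf} formula with $n\ge20$ variables and no refutation of width at most $w$, $w\ge4$. One can construct in polynomial time a satisfiable \textsc{cnf} formula $\sigma$ such that:
\begin{enumerate}
\item the $\{F\}$-rule is complete on $\sigma$, for partial assignments to any of its variables;
\item every formula that reifies this rule on $\sigma$ has size $\Omega(n^{(w-3)/3})$.
\end{enumerate}
\end{theorem}

\subsection{The point--line gadget}

Let $\ell=O(\log n)$ be the least integer with $4^\ell\ge N^{3200}$, where $N=n+(2\ell n)^2$. Let $\mathbb F$ be the field of order $q=2^\ell$, and put $\Omega=\mathbb F^2$ and $m=q^2$. Alice reads $(u,v)\in\Omega$ as a point, and Bob reads $(a,c)$ as the line $v=au+c$. Let $g$ be 1 when the point is on the line and 0 otherwise.

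This gadget is mixing. Let $K^1$ be $q$ times the indicator of $v+au+c=0$, and let $K^0$ be $q$ times the indicator of $v+au+c=1$. All row and column sums equal $m$. Two points lie on one common line if their abscissae differ, and distinct points with the same abscissa lie on none. It follows that $E^b(E^b)^\top=q^2(q\,\mathrm{Id}-Z)$, where $Z$ is the indicator matrix of equal abscissae. Since $Z$ is positive semidefinite, $\|E^b\|\le q^{3/2}=m^{3/4}$.

Write points and lines with $2\ell$ bits each. The \emph{colour} of a point is the first bit of $u$, and the colour of a line is the first bit of $a$. Two points of different colours lie on exactly one line. This is the property that the construction needs.

\subsection{The formula}

A \emph{position} is a pair $p=(i,j)\in[n]\times[2\ell]$. It refers to the $j$-th bit of $x_i$ or of $y_i$. A \emph{slot} is a pair of positions. The guards of $\sigma$ are the variables $h_{C,\xi}$ of Section~1, and a variable $s_{p,p',P}$ for each slot $(p,p')$ and each point $P$.

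Let $G$ be a set of guards. A position $p$ is \emph{marked with $\beta$} if, for every $p'$, the set $G$ contains $s_{p,p',P}$ for some point $P$ of colour $\beta$. Call $G$ \emph{full} if, for every clause $C$ of $F$, it contains some $h_{C,\xi}$ such that each position $(i,j)$ with $z_i$ in $C$ is marked with the $j$-th bit of $\xi_i$.

Fullness is expressed by a monotone formula of polynomial size. Replace its conjunctions by series compositions and its disjunctions by parallel compositions. This gives a directed network $\Gamma$, with edges labelled by guards, whose source reaches its sink through edges labelled in $G$ exactly when $G$ is full.

The other variables of $\sigma$ are a variable $b_p$ for each position, a variable $y_{i,\lambda}$ for each $i\in[n]$ and each line $\lambda$, and the nodes of one copy of $\Gamma$ for each triple $(i,P,\beta)\in[n]\times\Omega\times\{0,1\}$. The source and sink of this copy are $\src_{i,P,\beta}$ and $\snk_{i,P,\beta}$. There are five groups of clauses.
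\begin{enumerate}
\item \emph{Line clauses}: $\bigvee_\lambda y_{i,\lambda}$, and $y_{i,\lambda}\to(b_{(i,j)}=j\text{-th bit of }\lambda)$.
\item \emph{Slot clauses}: $s_{p,p',P}\wedge s_{p,p',P'}\to(b_{p'}=\text{colour of the line through }P,P')$, for points $P,P'$ of different colours.
\item \emph{Source clauses}: $y_{i,\lambda}\to\src_{i,P,g(P,\lambda)}$, and $\src_{i,P,0}\vee\src_{i,P,1}$.
\item \emph{Edge clauses}: $u\wedge\gamma\to u'$, for each edge from $u$ to $u'$ with label $\gamma$ in each copy of $\Gamma$.
\item \emph{Main clauses}: $h_{C,\xi}\to\bigvee_{z_i\text{ in }C}\overline{\snk_{i,\xi_i,\beta_i}}$, where $\beta_i$ is the value of $z_i$ that falsifies its literal in $C$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{total}]
\emph{Completeness.} Suppose that propagation from $\alpha$ reaches no conflict. Replace $\alpha$ by its closure under propagation, and let $G$ be its set of true guards.

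Suppose first that $G$ is full and that no position is marked with both colours. The tuples $\xi$ witnessing fullness then agree on their common variables, since each of their bits is the only mark of its position. They define points $x_i$. Rename $z_i$ as $\snk_{i,x_i,1}$, choosing $x_i$ arbitrarily if $z_i$ does not occur in $F$, and assume a renamed clause $C$ to be false. If $\overline{z_i}$ is in $C$, then $\snk_{i,x_i,1}$ is true. If $z_i$ is in $C$, then $\snk_{i,x_i,1}$ is false. As $G$ is full, propagation then makes $\src_{i,x_i,1}$ false, hence $\src_{i,x_i,0}$ true, hence $\snk_{i,x_i,0}$ true. The main clause of $h_{C,x_C}$ is therefore falsified. So all clauses of a copy of $F$ are confirmed.

In every other case we extend $\alpha$ to a model. For each $i$, choose a line $\lambda_i$ such that $y_{i,\lambda_i}$ is not false, taking the true one if there is one. The line clauses allow at most one true variable $y_{i,\lambda}$. Make $y_{i,\lambda_i}$ true and the other $y_{i,\lambda}$ false, and set the bits according to $\lambda_i$. Make all unassigned guards false. Make a node true if it is true in $\alpha$ or is reachable, through edges labelled in $G$, from a source $\src_{i,P,g(P,\lambda_i)}$. Make the other nodes false.

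This assignment extends $\alpha$: a bit or a reachable node with the opposite value in $\alpha$ would have made $y_{i,\lambda_i}$ false by propagation. It satisfies the first four groups of clauses. For the main clauses, it suffices to check that every sink made true is already true in $\alpha$. If $G$ is not full, no sink is reachable from a source. If some position is marked with both colours, the slot clauses have already fixed every bit $b_{p'}$. Then all the $y_{i,\lambda_i}$, and hence all the reachable nodes, are true in $\alpha$.

This proves completeness. It also shows, with $\alpha$ empty, that $\sigma$ is satisfiable.

\emph{Lower bound.} Take as coordinates the $n$ indices $i$ and the slots, $N$ in all. The parents of the slot $((i,j),(i',j'))$ are $i$ and $i'$. Let $\cX$ consist of the tuples of points in which the colour of this slot's point is the $j$-th bit of $x_i$. Let $\cY$ consist of the tuples of lines in which the colour of this slot's line is the $j'$-th bit of $y_{i'}$. Both sets are admissible.

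Let $F'$ be $F$ together with a unit clause $(z_e)$ for each slot $e$. Setting these new variables to 1 shows that $F'$ has no refutation of width at most $w$. Extend the sets of (\ref{UV}) by putting $s_{e,x_e}$ in $U(x)$ for every slot $e$, and $s_{e,P}$ in $V(y)$ for every point $P$ on the line $y_e$.

For $x\in\cX$, the set $U(x)$ is full and marks each position with one colour. So the rule reports it. For $y\in\cY$, the set $V(y)$ is consistent with $\sigma$: choose the lines $\lambda_i=y_i$, and make the nodes of the copy $(i,P,\beta)$ true exactly when $g(P,y_i)=\beta$. The slot clauses hold because two points of $y_e$ determine $y_e$.

A formula $\psi$ reifying the rule thus gives a monotone circuit with $O(|\psi|^3)$ gates which accepts every $U(x)$ and rejects every $V(y)$. A guard in $U(x)\setminus V(y)$ identifies a clause of $F'$ falsified by the outputs of $(x,y)$. As in the proof of Theorem~\ref{main}, the circuit gives a dag for $F'$. By Theorem~\ref{lift}, it has at least $\frac12N^{4\lfloor w/4\rfloor}\ge\frac12n^{w-3}$ gates.
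\end{proof}

\begin{corollary}\label{dich}
For a class $\cR$ of unsatisfiable 3-\textsc{cnf} formulae, the following are equivalent.
\begin{enumerate}
\item The members of $\cR$ have resolution refutations of bounded width.
\item The $\cR$-rule can be reified with size $|\sigma|^{O(1)}$ on every formula $\sigma$.
\item The $\cR$-rule can be reified with size $|\sigma|^{O(1)}$ on every formula $\sigma$ on which it is complete.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that width $k\ge3$ suffices. Introduce a variable $d_C$ for each clause $C$ of at most $k$ literals over the variables of $\sigma$. For each $C$ with at most three literals, including the empty clause, add the reified counterpart \cite{B} of $\sigma$ with the literals of $C$ assumed false. Let it read the variables of $\sigma$ and have output $d_C$. Add $d_C\wedge d_{C'}\to d_{C''}$ for each resolution step of width at most $k$, and the clause $(\overline{d_\emptyset})$.

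This formula has size $|\sigma|^{O(k)}$, and propagation on it reaches a conflict whenever the rule reports an inconsistency. Every model of $\sigma$ extends to it, with $d_C$ true exactly when $C$ is satisfied. Indeed, if $C$ is satisfied, make all variables of its counterpart true; otherwise, give them the truth values of the literals they represent, with a false output. So there is no conflict on a consistent assignment, and (1) implies (2).

Clearly (2) implies (3). If (1) fails, apply Theorem~\ref{total} to members of $\cR$ of unbounded width. The formulae obtained have size $n^{O(1)}$, the $\cR$-rule is complete on them, and its reification needs size $n^{\omega(1)}$. So (3) fails.
\end{proof}

\section{Concluding remarks}

What made the failed literal rule accessible to unit resolution? Within the family of rules considered here, the answer is bounded width, and restricting attention to formulae on which a rule is complete does not change it. Behind this lies a more general fact: composition with any gadget of polynomially small discrepancy, with a large enough exponent, turns resolution width into the exponent of a lower bound for every propagation encoding.

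We have not optimized the constants, and our argument needs the discrepancy to decrease with the number of variables. Moreover, the simulations above only guarantee the behaviour of propagation under assignments to the original variables. Gwynne and Kullmann \cite{GK} conjecture that nested failed literals give a strict hierarchy of polynomial-size encodings when completeness is also required on the auxiliary variables. The present results do not settle that conjecture.

\end{document}
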